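\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\def\ba{\mathbf{a}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}

\begin{document}

\title{Compressive Search by Entropy Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove performance bounds for the Bayesian rule of adaptive compressive sensing, which selects each measurement to maximize the entropy of its outcome. Let a vector in $\mathbb{R}^n$ have about $k$ nonzero entries, equal to $\mu$, whose locations follow an arbitrary prior. When the entries of the measurement vectors are capped, the rule finds the support after $(2+o(1))(n/\mu^2)\log k$ measurements as $k$ grows, plus an overhead of order $k\log^4 n$. A lower bound for all methods has the same leading constant. Without the cap, the rule locates a single nonzero entry at the signal strength required by the compressive binary search. In continuous time, it attains the optimal order of mean-squared error for sparse vectors with arbitrary amplitudes.
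\end{abstract}

\section{Introduction}

Can a sparse vector be found efficiently by always asking {\em the most informative question}? Suppose that $\bx\in\mathbb{R}^n$ has about $k$ nonzero entries, all equal to $\mu>0$, and that we want its support $S$. We observe
\begin{equation}\label{measure}
y_i=\langle \ba_i,\bx\rangle+z_i,\qquad i=1,\dots,m,
\end{equation}
where $\|\ba_i\|_2\le1$ and the $z_i$ are independent standard normal variables.

If the $\ba_i$ are fixed beforehand, even the case $k=1$ requires $\mu^2$ of order $(n/m)\log n$. If $\ba_i$ may depend on $y_1,\dots,y_{i-1}$, the compressive binary search of Davenport and Arias-Castro~\cite{cbs} lowers the requirement to
\begin{equation}\label{binary}
\mu^2\ge C\,(n/m)\log\log n .
\end{equation}
Malloy and Nowak~\cite{mn1,mn2} removed the double logarithm and treated general $k$, with a condition whose leading term is $20(n/m)\log k$. Castro~\cite{castro} showed that, to leading order, every adaptive method needs
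\begin{equation}\label{limit}
\mu^2\ge 2\,(n/m)\log k .
\end{equation}

These algorithms are built by hand for a given signal model. The Bayesian methods of Ji, Xue and Carin~\cite{ji} and of Castro, Haupt, Nowak and Raz~\cite{needles} follow one principle for all models: place a prior on $\bx$, and choose $\ba_i$ to maximize the entropy of $y_i$ given the past. Finding performance bounds for these methods was left as a challenge in~\cite[Sec.~IV]{cbs}. The obvious argument is not enough. While the posterior is flat, a measurement yields about $\mu^2k/(2n)$ nats, and about $k\log(n/k)$ nats are needed, which gives only the nonadaptive rate. One has to show that a myopic rule makes later measurements more informative, although the posterior may have arbitrary correlations.

We give three such bounds in Section~\ref{sec:search}. The main one states that, once the entries of $\ba_i$ are capped, entropy maximization reaches~\eqref{limit}, constant included, under {\em every} prior and with $m$ only polylogarithmically larger than $k$. The cap is inactive when $\mu$ is small. The second concerns the uncapped rule with $k=1$ and any $\mu$. It shows that $\mu^2\ge C(n/m)\log m$ suffices when $m\ge C\log n$, which is~\eqref{binary} for polylogarithmic $m$. The third allows arbitrary signs and magnitudes, and shows that in continuous time the rule attains a squared error of order $kn/m$, with no logarithm. Section~\ref{sec:lower} gives a lower bound matching the first and third results. Section~\ref{sec:discussion} compares them with earlier work and lists what remains open.

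\section{Maximum-Entropy Search}\label{sec:search}

\subsection{The algorithm}

The vector $\bx$ is drawn from a known prior. At each step we compute the posterior and choose $\ba$ to maximize the differential entropy $h(y)$ of $y=\langle\ba,\bx\rangle+z$ under it. This is the same as maximizing the mutual information $I(\bx;y)=h(y)-h(z)$. The maximum is taken over
\begin{equation}\label{feasible}
\|\ba\|_2\le1,\qquad \|\ba\|_\infty\le\rho/\mu ,
\end{equation}
and ties are broken in any measurable way. We call $\rho$ the {\em cap}. When $\rho\ge\mu$ the second constraint is void, and we have the rule described in~\cite{cbs}.

Let $p_j$ be the posterior probability that $j\in S$. Given $\epsilon>0$, we stop at the first time $T$ at which
\[
\sum_{j}\min(p_j,1-p_j)\le\epsilon,
\]
and return $\widehat S=\{j:p_j>1/2\}$. Then $\P(\widehat S\ne S)\le\E|\widehat S\Delta S|\le\epsilon$, so the problem is to bound $T$.

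Logarithms are natural, $K$ is the Kullback--Leibler divergence, and $C$ denotes absolute constants. When we discuss a single step, probabilities and informations are computed under the current posterior, and $p_j'$ is the value of $p_j$ after the step.

\subsection{Performance analysis}

\begin{thm}\label{thm:main}
Let $1\le k\le n$, $0<\epsilon\le1$ and $0<\delta\le1/30$. Put $L=\log(16n/\epsilon)$ and let $0<\rho\le\delta/(200L^{5/4})$. For every $\mu>0$ and every prior on $\{0,\mu\}^n$ with $\E|S|\le k$, the search with cap $\rho$ satisfies
\begin{equation}\label{mainbound}
\E\left(T-(1+C\delta)\frac{2n}{\mu^2}\log\frac k\epsilon\right)_+
\le\frac C\delta\left(\frac n{\mu^2}+\frac{k\log(en/k)}{\epsilon\rho^2}\right).
\end{equation}
\end{thm}

The proof follows the marginals $p_j$ and not the joint entropy. This is possible because changing $a_j$ leaves $h(y\,|\,x_j)$ unchanged. Each entry of a maximizer is therefore chosen to make $y$ informative about $x_j$ alone, whatever the correlations are.

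We rescale so that $\bx\in\{0,1\}^n$ and $y=\langle\bw,\bx\rangle+z$, where $\bw=\mu\ba$. We write $I(\bw)=I(\bx;y)$, which is a smooth function of $\bw$. Let $f$ be the density of $y$, let $f_j^0$ and $f_j^1$ be its densities given $x_j=0$ and $x_j=1$, and set
\[
v_j=p_j(1-p_j),\qquad \ell_j=\log\frac4{v_j},\qquad
\chi_j=\int\frac{(f_j^1-f_j^0)^2}{\max(f_j^1,f_j^0)}\le2 .
\]
If $v_j=0$, then $I$ does not depend on $w_j$ and we set $\chi_j=0$. Otherwise $\chi_j$ is comparable to a squared Hellinger distance:
\begin{equation}\label{hell}
\Big\|\sqrt{f_j^1}-\sqrt{f_j^0}\Big\|_2\le\sqrt{\chi_j}\le2\Big\|\sqrt{f_j^1}-\sqrt{f_j^0}\Big\|_2 .
\end{equation}
Progress on coordinate $j$ will be measured by $\psi(p_j)$, where
\[
\psi(p)=p^\delta(1-p)^{1-\delta}+p^{1-\delta}(1-p)^\delta .
\]
Since $1\le p^{1-2\delta}+(1-p)^{1-2\delta}\le4^\delta$, we have $v_j^\delta\le\psi(p_j)\le(4v_j)^\delta$. Let $\kappa=\delta(1-\delta)/2$.

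\begin{lem}\label{lem:calc}
For every $\bw$ and every $j$ with $v_j>0$,
\begin{align}
(\partial_jI/v_j)^2&\le\chi_j\big(1+12\ell_j\sqrt{\chi_j}\big)\le18\ell_j\chi_j,\label{first}\\
\partial_j^2I&\ge v_j\big(1-4I-12\ell_j\sqrt{\chi_j}\big),\label{second}\\
I(x_j;y)&\ge v_j\chi_j/2,\label{marginal}\\
\E\psi(p_j')&\le(1-\kappa\chi_j)\,\psi(p_j).\label{contract}
\end{align}
\end{lem}

\begin{proof}
We drop the subscript $j$ from $p,v,\ell,\chi,f^0,f^1$. Define
\[
\bar z(y)=\E(z\,|\,y),\qquad \sigma^2(y)=\Var(z\,|\,y),\qquad Z(y)=\E(z^2\,|\,y)=\bar z^2+\sigma^2 .
\]
Differentiating $f$ gives $(\log f)'=-\bar z$ and $(\log f)''=\sigma^2-1$.

By Jensen's inequality, $\E e^{Z/4}\le\E e^{z^2/4}=\sqrt2$. For $b=0,1$ we have $f^b\le f/v$, so $\int e^{Z/4}f^b\le\sqrt2/v$. As $\log^2$ is concave on $[e,\infty)$, it follows that $\int(1+Z/4)^2f^b\le\log^2(e\sqrt2/v)\le\ell^2$. The Cauchy--Schwarz inequality now gives
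\begin{equation}\label{transfer}
\int(1+2Z)\,|f^1-f^0|\le\sqrt\chi\left(\int(1+2Z)^2(f^0+f^1)\right)^{1/2}\le12\ell\sqrt\chi .
\end{equation}

Changing $w_j$ translates $f^1$ and fixes $f^0$. Since $\E\bar z=0$, we get
\[
\partial_jI=p\int(f^1)'\log f=p\int\bar zf^1=v\int\bar z\,(f^1-f^0).
\]
Hence $(\partial_jI/v)^2\le\chi\int\bar z^2\max(f^1,f^0)$. We have $\max(f^1,f^0)\le f+|f^1-f^0|$ and $\E\bar z^2\le1$, so~\eqref{transfer} gives~\eqref{first}.

Let $q(y)=pf^1(y)/f(y)$ be the updated probability. Differentiating again and integrating by parts,
\[
\partial_j^2I=-\int(qf)''\log f-\int\frac{((qf)')^2}{f}
=\E\big[q(1-q)(1-\sigma^2)\big]-\E\big[(q')^2\big].
\]
Here $q'=\Cov(x_j,\langle\bw,\bx\rangle\,|\,y)$, so $(q')^2\le q(1-q)\sigma^2$. Therefore
\[
\partial_j^2I\ge v\int\frac{f^1f^0}{f}(1-2\sigma^2)\ge v\big(1-2\E\sigma^2-12\ell\sqrt\chi\big).
\]
The last step uses~\eqref{transfer} and the fact that both $f^1f^0/f$ and $f$ lie between $f^0$ and $f^1$. By~\cite{gsv}, $I=\frac12\int_0^1\mathrm{mmse}(t)\,dt$, where $\mathrm{mmse}(t)$ is the least mean-squared error in estimating $\langle\bw,\bx\rangle$ from $\sqrt t\langle\bw,\bx\rangle+z$. This function is nonincreasing and equals $\E\sigma^2$ at $t=1$. Thus $\E\sigma^2\le2I$, which proves~\eqref{second}.

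The function $u\log u$ has second derivative at least $1/\max(f^0,f^1)$ between $f^0$ and $f^1$. Applying this to
\[
I(x_j;y)=\int\big(pf^1\log f^1+(1-p)f^0\log f^0-f\log f\big)
\]
gives~\eqref{marginal}.

Finally, let $\beta\in\{\delta,1-\delta\}$. Bayes' rule gives $\E[q^\beta(1-q)^{1-\beta}]=p^\beta(1-p)^{1-\beta}\int(f^1)^\beta(f^0)^{1-\beta}$. For $r>0$,
\[
1+\beta(r-1)-r^\beta=2\kappa\int_1^r(r-u)u^{\beta-2}\,du\ge\kappa\,\frac{(r-1)^2}{\max(r,1)} .
\]
For $r<1$ this holds because $u^{\beta-2}\ge1$. For $r>1$ the integral is at least $r-1-\log r\ge(r-1)^2/(2r)$. Taking $r=f^1/f^0$ and integrating against $f^0$ proves~\eqref{contract}.
\end{proof}

From now on $\bw$ is the maximizer chosen by the algorithm. Let $v_*=\epsilon/(4n)$, so that $\ell_j\le L$ whenever $v_j\ge v_*$. We call a step {\em regular} if $I(\bw)\le\delta$ and some $j$ satisfies
\begin{equation}\label{regular}
v_j\ge v_*\qquad\text{and}\qquad\chi_j<\rho^2/2 .
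\end{equation}
The next lemma shows that a regular step turns nearly all of its energy into progress on the marginals.

\begin{lem}\label{lem:energy}
In a regular step, let $\theta$ be the largest $v_j$ among the indices satisfying~\eqref{regular}. Then
\[
\sum_iv_i^\delta\chi_i\ge(1-11\delta)\,\theta^\delta\mu^2 .
\]
\end{lem}

\begin{proof}
Put $\chi_*=(\delta/(100L))^2$, and note that $\rho^2\le\chi_*/(4\sqrt L)$.

{\em Reversing a sign.} Take $j$ with $v_j\ge v_*$ and $\chi_j\le\chi_*$. For $|t|\le|w_j|$, let $G(t)$ and $\chi(t)$ be the values of $I$ and $\chi_j$ when $w_j$ is replaced by $t$. This vector is feasible, so $G(t)\le G(w_j)\le\delta$. By convexity, translating a mixture of unit-variance normal densities by $u$ moves its square root by at most $|u|/2$ in $L^2$. Thus~\eqref{hell} gives $\sqrt{\chi(t)}\le2\sqrt{\chi_j}+2\rho\le4\sqrt{\chi_*}$, and~\eqref{second} gives
\begin{equation}\label{convex}
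G''(t)\ge(1-5\delta)v_j,\qquad|t|\le|w_j| .
\end{equation}
Expanding $G(-w_j)$ around $w_j$ and using $G(-w_j)\le G(w_j)$, we obtain
\begin{equation}\label{sign}
w_j\,\partial_jI\ge(1-5\delta)v_jw_j^2 .
\end{equation}
By~\eqref{first}, $(\partial_jI/v_j)^2\le(1+\delta)\chi_j$. Since $(1-5\delta)^2/(1+\delta)\ge1-11\delta$, it follows that
\begin{equation}\label{nowaste}
\chi_j\ge(1-11\delta)w_j^2 .
\end{equation}
This also holds when $\chi_j>\chi_*$, because $w_j^2\le\rho^2\le\chi_*$. So~\eqref{nowaste} holds whenever $v_j\ge v_*$.

{\em Moving energy.} Now let $j$ satisfy~\eqref{regular} with $v_j=\theta$. By~\eqref{nowaste}, $|w_j|<\rho$. Increasing $w_j^2$ by a small amount $s$ increases $I$ by at least $(1-5\delta)\theta s/2+o(s)$. If $w_j\ne0$ this follows from~\eqref{sign}. If $w_j=0$ it follows from~\eqref{convex}, on choosing the better of $\pm\sqrt s$. Hence $\|\bw\|_2=\mu$.

We can also pay for this increase by decreasing $w_i^2$ by $s$, for any $i\ne j$ with $w_i\ne0$. That costs $s\,\partial_iI/(2w_i)+o(s)$, and the cross term is $o(s)$. By optimality,
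\begin{equation}\label{exchange}
|\partial_iI|\ge(1-5\delta)\,\theta\,|w_i|,\qquad i\ne j .
\end{equation}

{\em Conclusion.} Since $\|\bw\|_2=\mu$, it suffices to prove, for every $i$, that
\begin{equation}\label{goal}
r^\delta\chi_i\ge(1-11\delta)w_i^2,\qquad\text{where }r=v_i/\theta .
\end{equation}
For $r\ge1$ this follows from~\eqref{nowaste}. For $r=0$, \eqref{exchange} forces $w_i=0$. For $0<r<1$ we have $\ell_i\le L+\log(1/r)$, and~\eqref{exchange} reads $(1-5\delta)^2w_i^2\le r^2(\partial_iI/v_i)^2$. There are three cases.
\begin{itemize}
\item If $r\le1/(400L)$, then $18r\ell_i\le1$, and~\eqref{first} gives $(1-5\delta)^2w_i^2\le r\chi_i$.
\item If $r>1/(400L)$ and $\chi_i\le\chi_*$, then $\ell_i\le4L$, and~\eqref{first} gives $(1-5\delta)^2w_i^2\le(1+\delta)r^2\chi_i$.
\item If $r>1/(400L)$ and $\chi_i>\chi_*$, then $r^\delta\chi_i\ge\chi_*/(4\sqrt L)\ge\rho^2\ge w_i^2$.
\end{itemize}
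Each case implies~\eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T=T_1+T_2$, where $T_1$ counts the regular steps and $T_2$ the others.

We first bound $T_2$. The prior entropy $H(\bx)$ and the sum $\sum_jH(x_j)$ are both at most $k\log(en/k)$. A step with $I(\bw)>\delta$ lowers the expected joint entropy by more than $\delta$. In any other irregular step, $\chi_j\ge\rho^2/2$ whenever $v_j\ge v_*$. Before time $T$ we have $\sum_jv_j>\epsilon/2$, and the indices with $v_j<v_*$ contribute at most $\epsilon/4$ to this sum. By~\eqref{marginal}, such a step lowers the expected sum of the marginal entropies by at least $\epsilon\rho^2/16$. Neither quantity increases in expectation at any step, so
\begin{equation}\label{T2}
\E T_2\le k\log(en/k)\left(\frac1\delta+\frac{16}{\epsilon\rho^2}\right).
\end{equation}

To bound $T_1$, let $\Phi=\sum_j\psi(p_j)$ and $D=\sum_j\psi(p_j)\chi_j$. By~\eqref{contract}, each step lowers the expectation of $\Phi$ by at least $\kappa D$. In a regular step, Lemma~\ref{lem:energy} gives $D\ge(1-11\delta)\theta^\delta\mu^2$. The definition of $\theta$ also gives $D\ge\frac12\rho^2\sum_{v_j>\theta}\psi(p_j)$. Therefore
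\[
\max(\Phi,nv_*^\delta)\le n(4\theta)^\delta+\sum_{v_j>\theta}\psi(p_j)\le N_0D,
\qquad N_0:=\frac{4^\delta n}{(1-11\delta)\mu^2}+\frac2{\rho^2}.
\]
With $\alpha=\kappa/N_0$, a regular step thus lowers the expectation of $\Phi$ by at least $\alpha\max(\Phi,nv_*^\delta)$.

By concavity, the initial value satisfies $\Phi_0\le n(4k/n)^\delta=nv_*^\delta(16k/\epsilon)^\delta$. Let
\[
N=\left\lceil\frac\delta\alpha\log\frac{16k}\epsilon\right\rceil=\left\lceil\frac{2N_0}{1-\delta}\log\frac{16k}\epsilon\right\rceil ,
\]
and let $\tau$ be the time at which the $N$th regular step is completed. Dividing $\Phi$ by $1-\alpha$ once for each regular step taken gives a nonnegative supermartingale. Hence
\[
\E[\Phi_\tau;\tau<\infty]\le e^{-\alpha N}\Phi_0\le nv_*^\delta .
\]
Each later regular step lowers the expectation of $\Phi$ by at least $\alpha nv_*^\delta$, so $\E(T_1-N)_+\le1/\alpha$. Adding~\eqref{T2} and substituting the values of $N$ and $\alpha$ gives~\eqref{mainbound}.
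\end{proof}

For a fixed budget, the theorem takes the following form.

\begin{cor}
Fix $\gamma>0$ and take $\rho=(\log n)^{-3/2}$. Suppose that, as $n\to\infty$,
\[
\mu^2\ge(2+\gamma)\frac nm\log k,\qquad\frac{\mu^2m}n\to\infty,\qquad\frac m{k\log^4n}\to\infty .
\]
Then the posterior mode after $m$ steps equals $\bx$ with probability tending to one, uniformly over priors on $\{0,\mu\}^n$ with $\E|S|\le k$.
\end{cor}

\begin{proof}
Fix $\epsilon$, and fix $\delta$ with $2(1+C\delta)\le2+\gamma/2$. The theorem applies for large $n$. The term subtracted from $T$ in~\eqref{mainbound} is at most $\frac{2+\gamma/2}{2+\gamma}m+o(m)$, and the right side is $o(m)$. By Markov's inequality, $\P(T>m)\to0$. The posterior mode minimizes the probability of error, so it errs with probability at most $\epsilon+o(1)$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Removing the cap}

We now take the setting of~\cite{cbs}: there is one nonzero entry, at a random location $J$, and the only constraint is $\|\ba\|_2\le1$.

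\begin{thm}\label{thm:uncapped}
For every prior on $J$, every $\mu>0$ and every $m\ge2$, the posterior mode after $m$ steps of the uncapped search has error probability
\[
\mathbb{P}_e\le\frac Cm\left(\Big(1+\frac n{\mu^2}\Big)\log m+\log n\right).
\]
\end{thm}

\begin{proof}
We may assume that $m\ge32$ and $\mu^2\ge n/m$, since otherwise the bound is trivial. With $\bw=\mu\ba$ we observe $y=w_J+z$. Let $r=1-\max_jp_j$ be the current error probability, and let $H_2$ be the binary entropy function.

We begin with a simple measurement. Let $R$ be a set of indices and $B$ a uniformly random subset of $R$. The average of $\P(J\in B)\P(J\notin B)$ over $B$ is at least $\frac14\sum_{j\in R}p_j(1-p_j)\ge r\P(J\in R)/4$. For $0<b\le1$, \eqref{hell} and the proof of~\eqref{marginal} then show that some $B\subset R$ satisfies
\begin{equation}\label{split}
I\big(J;\,b1_B(J)+z\big)\ge b^2r\,\P(J\in R)/40 .
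\end{equation}

{\em One step.} Let $p_*=m^4/\mu^2$, and divide the indices into three sets:
\begin{itemize}
\item $U$ contains those whose posterior probability exceeds $p_*$ now or did so earlier;
\item $V$ contains those outside $U$ with $|w_j|>m^3$;
\item $Q$ contains the rest.
\end{itemize}
Then $|U|\le m/p_*$, $|V|\le\mu^2/m^6$ and $\P(J\in V)\le m^{-2}$. Put $W=U\cup V$ and $\eta=\P(J\in W)$, and note that $|W|\le2\mu^2/m^3$. We abbreviate $1_W(J)$ to $1_W$, and conditioning on $J\in W$ to conditioning on $W$.

If $\eta>1/4$, then~\eqref{split} with $R=W$ and $b=1$ shows that the maximizer has $I(J;y)\ge r/160$.

Suppose that $\eta\le1/4$, and let $b=\min(1,\mu/(2\sqrt n))$. We compare $\bw$ with the vector $\tilde\bw$ given by
\[
\tilde w_j=w_j/2+m\operatorname{sign}(w_j)\quad(j\in W),\qquad \tilde w_j=b1_B(j)\quad(j\in Q).
\]
Here $\operatorname{sign}(0)=1$, and $B\subset Q$ is given by~\eqref{split} for the law of $J$ conditioned on $Q$. The two parts of $\tilde\bw$ have norms at most $3\mu/4$ and $\mu/2$, so it is feasible. Let $\tilde y=\tilde w_J+z$. We compare $y$ and $\tilde y$ term by term in the chain rule
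\[
I(J;y)=I(1_W;y)+\eta\,I(J;y\,|\,W)+(1-\eta)\,I(J;y\,|\,Q).
\]
The test $|\tilde y|>m/2$ and Fano's inequality give $I(1_W;\tilde y)\ge H_2(\eta)-m^{-2}$. Conditioning on the sign of $w_J$ gives
\[
h(\tilde y\,|\,W)\ge h(w_J/2+z\,|\,W)-\log2\ge h(y\,|\,W)-\log4 .
\]
Lastly, \eqref{split} gives $(1-\eta)I(J;\tilde y\,|\,Q)\ge b^2(r-\eta)/40$. Since $H_2(\eta)\ge\eta\log4+3\eta/4$, the optimality of $\bw$ implies
\[
I(1_W;y)+(1-\eta)I(J;y\,|\,Q)\ge b^2r/40-m^{-2}.
\]
Also $I(1_W;y)\le I(1_U;y)+H_2(m^{-2})$. For every value of $\eta$ we therefore have
\begin{equation}\label{onestep}
r\le160\,I(J;y)+\frac{40}{b^2}\Big(I(1_U;y)+(1-\eta)I(J;y\,|\,Q)+2H_2(m^{-2})\Big).
\end{equation}

{\em Summing over the steps.} The expected sum of $I(J;y)$ is at most $\log n$.

Let $\xi_t$ be the posterior mass of the indices that join $U$ at time $t$, for $0\le t<m$. Each index joins at most once, so $\sum_t\E\xi_t\le1$. A measurement lowers the expectation of $H_2(\P(J\in U))$ by $I(1_U;y)$. Enlarging $U$ raises it by at most $H_2(\xi_t)$. By concavity, the expected sum of $I(1_U;y)$ is at most $mH_2(1/m)\le\log(em)$.

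For the remaining term, let $A=2m^5p_*$ and consider the concave function
\[
g(p)=p\log(1+A/p)=p\log(A/p)+p\log(1+p/A).
\]
The last summand has second derivative at most $2/A$. Writing $\varphi_j$ for the $\mathcal N(w_j,1)$ density, we obtain
\[
g(p_j)-\E g(p_j')\ge p_jK(\varphi_j,f)-\E[(p_j')^2]/A .
\]
We have $\sum_{j\in Q}p_jK(\varphi_j,f)\ge(1-\eta)I(J;y\,|\,Q)$, and
\[
\sum_{j\in Q}\E[(p_j')^2]=\int\sum_{j\in Q}\frac{p_j^2\varphi_j^2}f\le p_*\int\max_{j\in Q}\varphi_j\le2m^3p_* .
\]
So each step lowers the expectation of $\sum_jg(p_j)$ by at least $(1-\eta)I(J;y\,|\,Q)-m^{-2}$. This sum is nonnegative, and by Jensen's inequality it is at most $\log(1+nA)\le\log(1+2m^{10})$. The expected sum of $(1-\eta)I(J;y\,|\,Q)$ is thus at most $C\log m$.

At every step $\E r\ge\mathbb{P}_e$. Summing~\eqref{onestep} gives $m\,\mathbb{P}_e\le160\log n+Cb^{-2}\log m$, and $b^{-2}\le1+4n/\mu^2$.
\end{proof}

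\subsection{Arbitrary amplitudes}

For real-valued entries we work in the continuous-time version of~\eqref{measure},
\begin{equation}\label{cont}
dY_t=\langle\ba_t,\bx\rangle\,dt+dB_t ,
\end{equation}
where $B$ is a Brownian motion, $\ba_t$ is determined by the past of $Y$, and $\|\ba_t\|_2\le1$. Holding $\ba_t$ fixed for one unit of time amounts to one measurement. If $\Sigma_t$ is the posterior covariance, information accrues at rate $\ba_t^T\Sigma_t\ba_t/2$. The rule therefore measures along a leading eigenvector of $\Sigma_t$, which is the form it takes in~\cite{ji}. We need only assume that
\begin{equation}\label{greedy}
\ba_t^T\Sigma_t\ba_t\ge\tfrac12\max_j(\Sigma_t)_{jj}.
\end{equation}

Let $\E_t$ denote posterior expectation. We use the filtering equation~\cite{fkk}: there is a Brownian motion $\widetilde B$ such that, for every bounded $\phi$,
\[
d\E_t\phi(\bx)=\Cov_t\big(\phi(\bx),\langle\ba_t,\bx\rangle\big)\,d\widetilde B_t .
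\]

\begin{lem}\label{lem:scalar}
Let $\bx$ be bounded and fix $j$. Put $v_t=(\Sigma_t)_{jj}$ and $\gamma_t=(\Sigma_t\ba_t)_j$. For every strategy and every $\theta>0$,
\[
\E\int_0^\infty\frac{\gamma_t^2\,dt}{\max(v_t,\theta)^2}\le\frac{C\,\P(x_j\ne0)}\theta .
\]
\end{lem}

\begin{proof}
Consider the bounded martingales $p_t=\P_t(x_j\ne0)$, $\bar x_t=\E_tx_j$ and $s_t=\E_tx_j^2$. We have $d\bar x=\gamma\,d\widetilde B$, and we write $ds=\zeta\,d\widetilde B$. By Cauchy--Schwarz, $\bar x^2\le ps$.

For $u>0$, It\^o's formula shows that $\bar x^2/(u+s)$ has drift $A_u^2/(u+s)$, where $A_u=\gamma-\bar x\zeta/(u+s)$. This process lies between $0$ and $p_t$, so
\begin{equation}\label{drift}
\E\int_0^\infty\frac{A_u^2}{u+s}\,dt\le p_0 .
\end{equation}
We eliminate $\zeta$ with the identity $u\gamma=(2u+s)A_{2u}-(u+s)A_u$. At a given time, take the $u\in\mathcal U:=\{\theta,2\theta,4\theta,\dots\}$ with $u/2<\max(s,\theta)\le u$. Then $|\gamma|\le3|A_{2u}|+2|A_u|$, and hence
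\[
\frac{\gamma^2}{\max(s,\theta)^2}\le C\sum_{u\in\mathcal U}\frac{A_u^2}{u(u+s)} .
\]
When $p_t\le1/2$ we have $v_t\ge s_t/2$. By~\eqref{drift}, these times contribute at most $Cp_0/\theta$.

Let $\tau$ be the first time at which $p_t\ge1/2$. By Doob's inequality, $\P(\tau<\infty)\le2p_0$. The process $v=s-\bar x^2$ has drift $-\gamma^2$. By It\^o's formula and convexity, $1/(\theta+v)$ has drift at least $\gamma^2/(\theta+v)^2$, and it stays in $[0,1/\theta]$. The times after $\tau$ therefore contribute at most $4\P(\tau<\infty)/\theta\le8p_0/\theta$.
\end{proof}

\begin{thm}\label{thm:real}
Let $\bx$ have any prior on $\mathbb{R}^n$ with bounded support and $\E|S|\le k$. Let $T$ be the first time at which the posterior mean-squared error $\operatorname{tr}\Sigma_t$ is at most $\epsilon$. Every strategy obeying~\eqref{greedy} satisfies
\[
\E T\le Ckn/\epsilon .
\]
The constant does not depend on the size of the entries of $\bx$.
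\end{thm}

\begin{proof}
Take $\theta=\epsilon/n$. Before time $T$ we have $\max_j(\Sigma_t)_{jj}>\theta$. By~\eqref{greedy}, $\|\Sigma_t\ba_t\|_2\ge\frac12\max_j(\Sigma_t)_{jj}$. Hence
\[
\sum_j\frac{(\Sigma_t\ba_t)_j^2}{\max((\Sigma_t)_{jj},\theta)^2}\ge\frac14,\qquad t<T .
\]
Integrate over $[0,T]$ and apply Lemma~\ref{lem:scalar} to each $j$.
\end{proof}

\section{Lower Bound: In or Out?}\label{sec:lower}

To assess these guarantees we need a lower bound that allows a prior and a random number of measurements. The argument below tests each index separately. It is that of~\cite{acd,castro}, adapted to our setting, and we include it for completeness.

\begin{thm}\label{thm:lower}
Let $k\le n/2$, and let the entries of $\bx$ be independent, equal to $\mu$ with probability $k/n$ and to $0$ otherwise. In model~\eqref{measure} or~\eqref{cont}, any method that stops at time $T$ and has $\E|\widehat S\Delta S|\le\epsilon$ satisfies
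\[
\E T\ge\frac{2(n-k)}{\mu^2}\log\frac k{2\epsilon}.
\]
\end{thm}

\begin{proof}
Assume that $\E T<\infty$. Let $\P_j^0$ and $\P_j^1$ be the joint laws of the observations and the entries other than $x_j$, given $x_j=0$ and $x_j=\mu$. By independence and the chain rule,
\[
K(\P_j^0,\P_j^1)=\frac{\mu^2}2\E\Big[\sum_{i\le T}a_{i,j}^2\,\Big|\,x_j=0\Big]\le\frac{\mu^2n}{2(n-k)}\E\sum_{i\le T}a_{i,j}^2 .
\]
In model~\eqref{cont}, Girsanov's formula gives the same with an integral. The average of these divergences over $j$ is at most $\mu^2\E T/(2(n-k))$.

Let $r_j=\P_j^0(j\in\widehat S)+\P_j^1(j\notin\widehat S)$. The Bretagnolle--Huber inequality~\cite[Lem.~2.6]{tsybakov} gives $r_j\ge\frac12\exp(-K(\P_j^0,\P_j^1))$. Since $(k/n)\sum_jr_j\le\epsilon$, Jensen's inequality yields
\[
\frac\epsilon k\ge\frac12\exp\left(-\frac{\mu^2\E T}{2(n-k)}\right).\qedhere
\]
\end{proof}

Rounding turns an estimate with mean-squared error $\epsilon$ into a set with $\E|\widehat S\Delta S|\le4\epsilon/\mu^2$. Taking $\mu^2=16\epsilon/k$, we find that such an estimate requires $\E T\ge k(n-k)(\log2)/(8\epsilon)$. The order in Theorem~\ref{thm:real} is therefore optimal.

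\section{Discussion}\label{sec:discussion}

To compare the bounds, fix $\epsilon$ and let $k\to\infty$ with $k=o(n)$. Assume that $k\log^4n$ is negligible next to $(n/\mu^2)\log k$. By Theorem~\ref{thm:main}, the search with $\rho=(\log n)^{-3/2}$ has
\[
\E T\le(2+o(1))\frac n{\mu^2}\log k
\]
under every prior with $\E|S|\le k$. By Theorem~\ref{thm:lower}, no method does better under the independent prior. To first order, looking one step ahead is thus Bayes optimal for that prior and minimax over all priors. We do not claim optimality for each individual structured prior.

The closest earlier analysis of the rule is by Braun, Pokutta and Xie~\cite{braun}. They show that bisection is information-greedy for a family of sparse signals, and they also study Gaussian and Gaussian mixture priors. Greedy designs in Gaussian models are analyzed in~\cite{liu}. Chen, Hassani, Karbasi and Krause~\cite{chen} give guarantees for greedy information maximization with general noisy tests. Their bounds lose a factor logarithmic in the number of hypotheses, which here is as large as the whole benefit of adaptivity. Wei and Hero~\cite{wei} analyze two-stage Bayesian policies that observe single entries. To our knowledge, none of these works shows that entropy maximization improves on the signal strength needed by nonadaptive methods in model~\eqref{measure}.

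Among methods designed by hand, that of~\cite{mn2} uses $2k\log_2(n/k)$ measurements, fewer than we require, but has the constant $20$ in place of $2$. Entrywise sequential tests attain the constant $2$~\cite{ct}, but take at least $n$ measurements. Our proofs also draw on known tools. The derivatives computed in Lemma~\ref{lem:calc} are special cases of the formulas in~\cite{pv,pp}. Tracking a posterior through Hellinger integrals is classical in hypothesis testing. The posterior in~\eqref{cont} is a controlled form of Eldan's stochastic localization~\cite{eldan}.

Several questions remain. For the uncapped rule with large $\mu$ we have treated only $k=1$, and we do not know whether the factor $\log m$ in Theorem~\ref{thm:uncapped} is necessary. Theorem~\ref{thm:real} bounds the sensing time, but not the number of distinct measurement vectors. All three results also assume an exact posterior under a correct prior, whereas implementations such as~\cite{ji} approximate it. The optimization is less of an obstacle: the proof of Theorem~\ref{thm:main} uses only that $\bw$ is a local maximizer which cannot be improved by replacing one entry with a value of no larger magnitude. It would be valuable to know how much error in the posterior can be tolerated as well.

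\end{document}
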